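# Weak Prediction Suffices to Correct for Unobserved Confounding in Sparse Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a network of bounded average degree can stand in for unobserved confounders. In such a network no embedding predicts propensity scores or expected outcomes consistently, so the existing guarantee for embedding methods does not apply. We show that much less is needed. If every latent feature correlated with treatment can be predicted better than chance, by any margin and by any method, then the average treatment effect can be estimated consistently. One estimator achieves this for every latent space, bounded link kernel and outcome model, without smoothness or rank assumptions. The condition gives a sharp threshold in the degree. Below it, no estimator is uniformly root-$n$ consistent, and no estimator that is Lipschitz in the outcomes is consistent for all outcome models. The main tool is a zero–one law: the predictable information in a sparse network forms a $\sigma$-algebra, and all of it can be adjusted for exactly.

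## 1 Introduction

People form ties according to traits that often also affect their treatments and outcomes. Veitch, Wang and Blei [VWB19] proposed to exploit this by reducing causal estimation to prediction. They train a black-box embedding to predict treatments and outcomes, and insert the predictions into a doubly robust estimator. No generative model has to be specified. Their theorem requires the predictions to converge to the true nuisance functions.

When degrees stay bounded, this requirement fails for every embedding unless there was no confounding to begin with (Section 3). A few friends carry only a bounded amount of information about a person, however large the network is. So the question behind their proposal is open in the sparse case: how well must we predict from a network in order to correct for confounding?

**Example 1.1.** A population has two hidden groups of equal size, which take a drug at different rates. Each person has three friends on average, and a friend is slightly more likely to be in the same group. No method reliably tells who is in which group, and adjusting for a guess leaves most of the bias. However, the number of treated friends is nearly a Poisson count, and its *mean* determines the group. We cannot learn that mean for any one person. We can learn its joint distribution with treatment and outcome, because Poisson mixtures are identifiable. The joint distribution determines the causal effect. ∎

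We show that this argument, suitably extended, extracts everything that prediction can reach. Any embedding assigns to a unit a *profile*, the expected sum of the embeddings of its neighbors. The profile is a noiseless function of the unit's latent traits, and distinct neighbors are repeated measurements of it. We can therefore adjust for profiles exactly. The main work is to show that profiles account for all predictable information, and that one construction finds all of them without knowing the model.

Our contributions are:

- a zero–one law describing the latent information in a sparse network (Theorem 5.1);
- a single estimator whose asymptotic error is bounded by the product of the wholly unpredictable parts of the propensity score and the expected outcome (Theorem 5.2);
- a converse, and a sharp threshold in the degree (Theorem 5.3 and Corollary 5.4);
- root-$n$ confidence intervals from inconsistent black-box embeddings, under further conditions (Theorem 5.5).

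The general estimator takes exponential time. For injective kernels, such as distance kernels and invertible block models, we show that the threshold is zero and that almost linear time suffices.

## 2 Related Work

**Networks as proxies.** Most guarantees rely on learning each unit's latent position, or on finding units with nearly the same position. McFowland and Shalizi [MS23] do this in block and latent space models, and Hayes, Fredrickson and Levin [HFL23] in low-rank models. Auerbach [Aue22] and Zeleneev [Zel26] treat nonparametric models. These arguments need growing degrees, as does the bias correction of [NWP22]. Liu [Liu26] notes the obstacle at bounded degree. Starck [Sta25] allows bounded degree, but lets homophily strengthen with $n$, so that linked units have asymptotically equal traits. Here both the degree and the strength of homophily are fixed.

**Negative controls and measurement error.** Proximal methods identify effects from noisy proxies under completeness conditions [MGT18, KMU21]. Egami and Tchetgen Tchetgen [ET24] use other units in a network as negative controls for peer effects. Our adjustment step belongs to this family, and its moment correction follows the idea of corrected scores [Nak90]. That literature starts from given proxies and assumes they are rich enough. We characterize when a network contains such proxies, and construct them whenever it does.

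**Inference at constant degree.** Better-than-chance prediction is the usual goal of sparse community detection [MNS15], and node labels are known to help [ZMZ14]. Mossel, Sly and Sohn [MSS24] relate it to hypothesis testing in block models. Abbe, Li and Sly [ALS20] learn the part of a graphon above the Kesten–Stigum threshold. Hladký, Hng and Limbach [HHL24] describe what the local limit of the graph determines. Our zero–one law covers all predictors, including non-local and inefficient ones, and all bounded kernels. Its proof uses the weak regularity method of Frieze and Kannan [FK99] and the familiar exchangeability of the truth with draws from the posterior.

## 3 Setup

The units $(Z_i,T_i,Y_i)$, $i\le n$, are i.i.d. The unobserved trait $Z_i$ has law $\mu$ on a standard Borel space. For functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu)$. For $a\in\{0,1\}$, put
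$$g_a(z)=P(T=a\mid Z=z),\qquad Q_a(z)=E[Y\mid T=a,Z=z],\qquad g=g_1 .$$
We make two assumptions throughout.

**Assumption 1.** Adjusting for $Z$ identifies the average treatment effect, $\psi=E[Q_1(Z)-Q_0(Z)]$. Also $EY^2<\infty$ and $g_0,g_1\ge\varepsilon_0>0$.

**Assumption 2.** Given all unit-level variables, pairs $i,j$ are linked independently with probability $\kappa(Z_i,Z_j)/n$. The kernel $\kappa$ is symmetric and measurable, with $0\le\kappa\le\bar\kappa$ for a constant $\bar\kappa\ge1$.

This is the inhomogeneous random graph of [BJR07] with a bounded kernel. The latent space, $\mu$, $\kappa$ and $\bar\kappa$ are all unknown. We write $Kf(z)=\int\kappa(z,z')f(z')\,d\mu(z')$. An *outcome model* is a conditional law of $Y$ given $(T,Z)$.

**Accurate prediction is impossible.** Let $\hat u_i$ predict $u(Z_i)$ from the whole network and the other units' treatments and outcomes. Conditionally on all traits and the others' data, unit $i$ is isolated with probability at least $(1-\bar\kappa/n)^n$. On that event $\hat u_i$ equals a function of the others' data, which are independent of $Z_i$. Hence
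$$\liminf_n E(\hat u_i-u(Z_i))^2\ge e^{-\bar\kappa}\operatorname{Var}u(Z).\tag{3.1}$$
So Assumption 2 of [VWB19] fails unless $g$ is constant or both $Q_a$ are.

**Weak prediction.** For $t\in(0,1)$, let $R_t=\{1,\dots,\lfloor tn\rfloor\}$ be the training units. Let $D_t$ consist of their treatments and the links among them. For $i\notin R_t$, let $\mathcal N_i$ be its set of neighbors in $R_t$, and put $d_i=|\mathcal N_i|$. A *predictor* is any sequence of rules
$$h_i=H(D_t,W,\mathcal N_i)\in[-1,1],$$
where $W$ is an independent random seed. The rule may be tailored to the true model and may take unlimited time.

**Definition 3.1.** A function $f\in L^2(\mu)$ is *weakly predictable* if, for some $t<1$ and some predictor,
$$\liminf_n\ E\Big|\frac1n\sum_{i\notin R_t}h_if(Z_i)\Big|>0 .$$
It is *unpredictable* if this expectation tends to zero for all $t<1$ and all predictors. The *hidden part* of $u\in L^2(\mu)$ has size
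$$\operatorname{hid}(u)=\sup\{|\langle u,f\rangle|:\ \|f\|\le1,\ f\text{ is not weakly predictable}\}.$$

Our criterion is $\operatorname{hid}(g)=0$. A function with nonzero mean is weakly predictable by $h_i=1$, so the criterion reads as follows.

**Condition (P).** Every mean-zero feature $f(Z)$ that is correlated with $T$ is weakly predictable.

## 4 Estimation

**From an embedding to an estimate.** Take any embedding with coordinates $\lambda^1,\dots,\lambda^p\in[-1,1]^{R_t}$, computed from the data on $R_t$. The *profile* of a vector $x\in\mathbb R^{R_t}$ is the unobserved function
$$\Lambda_x(z)=\frac1n\sum_{j\in R_t}\kappa(z,Z_j)\,x_j .$$
For a word $w=(w_1,\dots,w_k)$ with letters in $\{1,\dots,p\}$, define
$$\Lambda^w=\prod_{l=1}^k\Lambda_{\lambda^{w_l}},\qquad N_i(w)=\sum_{\substack{j_1,\dots,j_k\in\mathcal N_i\\ \text{distinct}}}\ \prod_{l=1}^k\lambda^{w_l}_{j_l},\qquad \rho_w=(k!)^{-4/5}\,2^{-(w_1+\dots+w_k)/2}.$$
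All three equal $1$ for the empty word. Because the neighbors are distinct, $N_i(w)$ is nearly unbiased for $\Lambda^w(Z_i)$ at any degree. Writing $ww'$ for concatenation, put
$$\phi_i=(\rho_wN_i(w))_w,\qquad \Gamma_i=(\rho_w\rho_{w'}N_i(ww'))_{w,w'} .$$
These have finitely many nonzero entries. Average over $m$ held-out units to form
$$\hat b=\frac1m\sum_i\phi_i,\qquad \hat c_a=\frac1m\sum_i1\{T_i=a\}Y_i\phi_i,\qquad \hat M_a=\frac1m\sum_i1\{T_i=a\}\Gamma_i .$$
Let $\hat M_a^+$ invert the eigenvalues of $\hat M_a$ that exceed a threshold $\alpha$, and set the others to zero. The estimate is
$$\hat\psi=\hat\psi_1-\hat\psi_0,\qquad \hat\psi_a=\langle\hat b,\hat M_a^+\hat c_a\rangle.\tag{4.1}$$
Unless stated otherwise, we use all units outside $R_t$ and take $\alpha=m^{-1/2}\log m$. Using $\phi_i\phi_i^\top$ in place of $\Gamma_i$ would give a regression on noisy features. With $\Gamma_i$, we estimate the regression on the profiles themselves.

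**A universal embedding.** A *rational block model* $B$ is a model for traits, treatments and links with finitely many types. Its type frequencies, kernel values and treatment probabilities are positive rationals. For each such $B$ and each integer $k\ge3$, we construct $k$ coordinates. Put $R=R_{1-2/k}$ and $D=D_{1-2/k}$.

1. *Propose.* Let $\pi_B$ be the posterior law of the types on $R$ given $D$, computed as if $B$ were true. Draw $\lceil\exp(n/k^7)\rceil$ independent tuples $\boldsymbol\sigma=(\sigma^1,\dots,\sigma^k)$ from $\pi_B^{\otimes k}$. Let $\mathcal G(\boldsymbol\sigma)$ be the set of vectors $y$ with entries in $k^{-1}\mathbb Z\cap[-1,1]$ such that $y_j$ depends only on $(\sigma^1_j,\dots,\sigma^k_j)$. The candidate list is the union of these sets.

2. *Compare.* For candidates $y,y'$, let $\hat\Delta(y,y')$ be the average over $i\in R_{1-1/k}\setminus R$ of
$$1\{d_i\le k\}\sum_{j\ne j'\in\mathcal N_i}(y_j-y'_j)(y_{j'}-y'_{j'}),$$
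where neighbors are taken in $R$.

3. *Select.* Start from any candidate. Repeatedly add the candidate whose smallest $\hat\Delta$ to those already chosen is largest, until $k$ have been chosen.

Extend the chosen vectors by zeros outside $R$. If $n$ is too small for the construction to be defined, use zero vectors. Enumerate all these coordinates once and for all, in such a way that the $p$th has $k\le p+2$. The *universal estimator* $\hat\psi^{\mathrm U}$ is (4.1) with the first $p=\lceil\log n\rceil$ coordinates and $t=1-1/(p+2)$. None of the block models needs to be correct.

## 5 Validity

We state the results here and prove them in the appendix. The first describes what a network reveals. A *hint* is a seed $W$ that may depend on $(Z_{R_t},D_t)$, subject to the mutual information bound $I(W;Z_{R_t}\mid D_t)=o(n)$.

**Theorem 5.1 (Zero–one law).** Every subsequence of sample sizes has a further subsequence along which the following holds. There is a $\sigma$-algebra $\mathcal S$ on the latent space such that, for each $f\in L^2(\mu)$:

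1. if $E[f\mid\mathcal S]=0$, then $f$ is unpredictable, even with hints;
2. if $E[f\mid\mathcal S]\neq0$, then $f$ is weakly predictable.

We call any such $\mathcal S$ a *visible* $\sigma$-algebra. Subsequences appear because we do not assume that optimal prediction accuracy converges. The remaining statements concern the full sequence.

**Theorem 5.2 (Sufficiency).** Under Assumptions 1 and 2,
$$|\hat\psi^{\mathrm U}-\psi|\le\varepsilon_0^{-2}\operatorname{hid}(g)\,\big\{\operatorname{hid}(Q_0)+\operatorname{hid}(Q_1)\big\}+o_P(1).$$
In particular, under (P) the universal estimator is consistent for every outcome model.

For the converse, let $\mathcal M(v)$ be the outcome models with $|Q_0|,|Q_1|\le1$ and $\operatorname{Var}(Y\mid T,Z)\le v$. Call an estimator *stable* if, for a constant $C$, it is $Cn^{-1/2}$-Lipschitz in the outcome vector in Euclidean norm. Weighting estimators whose weights have bounded mean square are stable.

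**Theorem 5.3 (Characterization).** Fix $(\mu,\kappa,g)$, and allow estimators to depend on them. The following are equivalent.

1. Condition (P) holds.
2. For each $\varepsilon>0$, there are $t<1$ and a stable estimator $\tilde\psi$ using the data on $R_t$ such that $\limsup_nP(|\tilde\psi-\psi|>\varepsilon)\le\varepsilon$ for every fixed model in $\bigcup_v\mathcal M(v)$.
3. For each $\varepsilon>0$, there are $t<1$, $c>0$ and an estimator $\tilde\psi$ of any kind using the data on $R_t$ such that $\limsup_n\sup_{\mathcal M(cn)}P(|\tilde\psi-\psi|>\varepsilon)\le\varepsilon$.

If (P) fails, there is also a bounded $u$ such that no estimator using $R_t$, for any $t<1$, is root-$n$ consistent uniformly over the family $Y=sTu(Z)+N(0,1)$, $0\le s\le1$.

After rescaling, statement 3 concerns effects and confounding of size a large multiple of $n^{-1/2}$, with unit noise. An analyst who knew $g(Z_i)$ could always achieve it by inverse weighting. The restriction to $t<1$ can matter only at one critical degree.

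**Corollary 5.4 (Sharp threshold).** Fix $\mu$, $g$ and a bounded kernel $\kappa_0$, and let $\kappa=d\kappa_0$. Let $d^*\in[0,\infty]$ be the infimum of the $d>0$ for which (P) holds. If $d>d^*$, then $\hat\psi^{\mathrm U}$ is consistent for every outcome model, and statements 2 and 3 hold. If $d<d^*$, both statements fail even for estimators that use all $n$ units.

Finally we consider inference with a given black box. For square-summable $\theta$, write $\Phi\theta=\sum_w\theta_w\rho_w\Lambda^w$. Let $M_a$ be the operator with entries $\rho_w\rho_{w'}\int\Lambda^{ww'}g_a\,d\mu$. Define
$$\xi_{i,a}(\eta,\theta)=\langle\theta,\phi_i\rangle+1\{T_i=a\}\big(Y_i\langle\eta,\phi_i\rangle-\langle\eta,\Gamma_i\theta\rangle\big).$$
Put $\hat\eta_a=\hat M_a^+\hat b$ and $\hat\theta_a=\hat M_a^+\hat c_a$. Let $\hat\sigma^2$ be the sample variance of $\xi_{i,1}(\hat\eta_1,\hat\theta_1)-\xi_{i,0}(\hat\eta_0,\hat\theta_0)$.

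**Theorem 5.5 (Inference).** Fix $t<1$ and any embedding method. Suppose that, with probability tending to one, $1/g_a=\Phi\eta_a$ and $Q_a=\Phi\theta_a$ for $a=0,1$, where the coefficient vectors are determined by the profiles and have norm $O_P(1)$. Then $\hat\psi-\psi=O_P(n^{-1/2}\log n)$.

Suppose also that $EY^4<\infty$, that $\operatorname{Var}(Y\mid T,Z)$ is bounded away from zero, and that for some $\nu\in(0,1/2]$ both $\eta_a$ and $\theta_a$ are images under $M_a^\nu$ of vectors of norm $O_P(1)$. Then
$$\sqrt m\,(\hat\psi-\psi)/\hat\sigma\xrightarrow{d}N(0,1).$$

**Interpretation and significance.** The bound in Theorem 5.2 is a product, like the usual doubly robust bias bound. The usual factors are prediction errors, which cannot vanish by (3.1). Ours measure only the part of each nuisance function about which nothing can be predicted. Thus noise in the network as a proxy causes no asymptotic bias. Confounding that is exogenous to the network does cause bias, and the same bound covers it.

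The theorems also justify prediction as the standard by which to judge a network. Under (P), prediction leads to a consistent estimator. When (P) fails, Theorem 5.3 shows that knowing the true generative model does not restore stable or root-$n$ estimation.

The results have limits. They assume conditionally independent links and no contagion. Theorem 5.2 gives no rate. Theorem 5.3 leaves open whether an unstable estimator can sometimes converge slowly when (P) fails. Example 6.3 is a case where none can.

## 6 Examples

The criterion can be checked for the standard network models. Often it holds at every degree.

**Proposition 6.1.** Suppose $g$ is orthogonal to the null space of $K$, as it is when $K$ is injective. Then (P) holds, so $d^*=0$. Moreover, one fixed embedding makes (4.1) consistent for all such models, with running time $n^{1+o(1)}$ with probability tending to one.

This covers every block model with an invertible connectivity matrix. It also covers the kernels $de^{-|z-z'|}$ and $de^{-|z-z'|^2}$, in any dimension and for any $\mu$, since their Fourier transforms are positive. The graph need not have a giant component. In Example 1.1, an embedding trained on the graph alone is asymptotically uncorrelated with the groups [MNS15]. Using the treatments in training, as [VWB19] recommend, is therefore essential there.

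**Proposition 6.2.** Let $\kappa=d\kappa_0$, and suppose $g(z)$ is a measurable function of the row $\kappa_0(z,\cdot)$. Then $\operatorname{hid}(g)\to0$ as $d\to\infty$. If $\kappa_0$ has finite rank, then $d^*<\infty$.

So in a random dot product graph with bounded positions, a finite degree suffices to remove all confounding by those positions. The hypothesis on $g$ is of the kind used for dense networks [Aue22]. It is not enough at every degree.

**Example 6.3.** Let $Z$ be uniform on $\{\pm1\}^2$, with
$$\kappa(z,z')=d\big(1+\tfrac14(z_1z_1'+z_2z_2')\big),\qquad g(z)=\tfrac12+\tfrac14z_1z_2 .$$
The four rows are distinct, so $d^*<\infty$. Now let $d<8$, and condition on the parities $z_1z_2$. Links between the two parity classes have probability $d/n$. Each class has $n/2+O_P(\sqrt n)$ units and carries a symmetric two-block model with parameters $a=3d/4$ and $b=d/4$, up to a factor $1+O_P(n^{-1/2})$. Such a factor has bounded $\chi^2$ cost in both directions and so preserves contiguity.

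By [MNS15], the two-block model is mutually contiguous with the Erdős–Rényi graph of the same mean degree when $(a-b)^2<2(a+b)$. Here that means $d<8$. So, for outcomes that depend on $Z$ only through its parity, the data are mutually contiguous with data in which the graph is independent noise.

The model $Y=z_1z_2$ has effect $0$. The unconfounded model with the same law of $(T,Y)$ has effect $1$. No estimator is consistent for both. By Theorem 5.2, $8\le d^*<\infty$. ∎

**Example 6.4.** Suppose there are finitely many types, $p$ is fixed, and the profile vectors of different types stay apart with probability tending to one. Polynomial interpolation gives $\Phi$ a bounded right inverse, so the nonzero eigenvalues of $M_a$ stay away from zero. The minimum-norm coefficients then satisfy both conditions on $\eta_a,\theta_a$ in Theorem 5.5. The number of types need not be known. ∎

## References

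[ALS20] E. Abbe, S. Li, A. Sly. Learning sparse graphons and the generalized Kesten–Stigum threshold. arXiv:2006.07695.

[Aue22] E. Auerbach. Identification and estimation of a partially linear regression model using network data. *Econometrica*, 2022.

[BJR07] B. Bollobás, S. Janson, O. Riordan. The phase transition in inhomogeneous random graphs. *Random Structures & Algorithms*, 2007.

[ET24] N. Egami, E. Tchetgen Tchetgen. Identification and estimation of causal peer effects using double negative controls for unmeasured network confounding. *JRSS B*, 2024.

[FK99] A. Frieze, R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.

[GV16] O. Guédon, R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. *Probab. Theory Related Fields*, 2016.

[HFL23] A. Hayes, M. Fredrickson, K. Levin. Estimating network-mediated causal effects via principal components network regression. arXiv:2212.12041.

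[HHL24] J. Hladký, E. K. Hng, A. M. Limbach. Graphon branching processes and fractional isomorphism. Preprint, 2024.

[KMU21] N. Kallus, X. Mao, M. Uehara, et al. Causal inference under unmeasured confounding with negative controls: a minimax learning approach. arXiv:2103.14029.

[Liu26] L. Liu. Identification and estimation of treatment effects from network data with confounded social links. arXiv:2610.14527.

[MGT18] W. Miao, Z. Geng, E. Tchetgen Tchetgen. Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*, 2018.

[MNS15] E. Mossel, J. Neeman, A. Sly. Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields*, 2015.

[MS23] E. McFowland III, C. Shalizi. Estimating causal peer influence in homophilous social networks by inferring latent locations. *JASA*, 2023.

[MSS24] E. Mossel, A. Sly, Y. Sohn. Weak recovery, hypothesis testing, and mutual information in stochastic block models and planted factor graphs. Preprint, 2024.

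[Nak90] T. Nakamura. Corrected score function for errors-in-variables models. *Biometrika*, 1990.

[NWP22] S. Nath, K. Warren, S. Paul. Identifying peer influence in therapeutic communities adjusting for latent homophily. arXiv:2203.14223.

[Sta25] V. Starck. Improving control over unobservables with network data. arXiv:2511.00612.

[VWB19] V. Veitch, Y. Wang, D. Blei. Using embeddings to correct for unobserved confounding in networks. arXiv:1902.04114.

[Zel26] A. Zeleneev. Identification and estimation of network models with nonparametric unobserved heterogeneity. arXiv:2602.06885.

[ZMZ14] P. Zhang, C. Moore, L. Zdeborová. Phase transitions in semisupervised clustering of sparse networks. arXiv:1404.7789.

## A Proofs of the Main Results

We write "whp" for "with probability tending to one". Let $\mathcal F$ contain the seed and everything about the training units, including their traits. Given $\mathcal F$, the held-out tuples $(Z_i,T_i,Y_i,\mathcal N_i)$ are i.i.d. Given also $Z_i=z$, the set $\mathcal N_i$ is independent of $(T_i,Y_i)$ and has law
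$$P_z(J)=\prod_{j\in J}\frac{\kappa(z,Z_j)}n\prod_{j\in R_t\setminus J}\Big(1-\frac{\kappa(z,Z_j)}n\Big).$$
In particular, $P_z(|J|=k)\le\bar\kappa^k/k!$.

For a predictor, put $\bar H(z)=\sum_JH(D_t,W,J)P_z(J)$. By conditional independence, $n^{-1}\sum_ih_if(Z_i)-(1-t)\langle\bar H,f\rangle\to0$ in $L^1$. We may therefore use $E|\langle\bar H,f\rangle|$ in Definition 3.1.

### A.1 Adjusting for profiles

**Lemma A.1.** Let $\alpha$ be bounded, with $\alpha\sqrt m\to\infty$. Let $\eta,\theta$ be $\mathcal F$-measurable with norms $O_P(1)$. Then
$$|\hat\psi_a-EQ_a(Z)|\le\big(\|1/g_a-\Phi\eta\|+\sqrt{2\alpha}\,\|\eta\|\big)\big(\|Q_a-\Phi\theta\|+\sqrt{2\alpha}\,\|\theta\|\big)+o_P(1).$$
Here $p$ and $t$ may depend on $n$. For $\theta=0$, the remainder is uniform over outcome models with $EY^2\le1$.

*Proof.* Step 1: moments. Let $w$ have length $k$. The conditional mean of $N_i(w)$ is the expansion of $\Lambda^w(Z_i)$ with the terms that repeat an index removed. The difference is at most $k^2\bar\kappa^k/n$. Also $\sum_{|w|=k}\rho_w^2\le(k!)^{-8/5}$. So $E[\Gamma_i\mid\mathcal F,Z_i]$ is within $C/n$ of $(\rho_w\rho_{w'}\Lambda^{ww'}(Z_i))_{w,w'}$ in Hilbert–Schmidt norm. By the multinomial theorem,
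$$\|\Gamma_i\|_{\rm HS}^2\le\sum_{k+l\le d_i}\Big(\frac{d_i!}{k!\,l!\,(d_i-k-l)!}\Big)^2(k!\,l!)^{2/5}\le9^{d_i}(d_i!)^{2/5}.$$
Hence $E[\|\Gamma_i\|_{\rm HS}^4\mid\mathcal F,Z_i]\le\sum_k(81\bar\kappa)^k(k!)^{-1/5}<\infty$. The same bounds hold for $\phi_i$, which is a column of $\Gamma_i$. The constants depend only on $\bar\kappa$.

Regard $\Phi$ as a map into $L^2(g_a\,d\mu)$, with inner product $\langle\cdot,\cdot\rangle_a$, and drop the subscript $a$ elsewhere. Put $r=1/g_a$. Then $M=\Phi^*\Phi$ and $EQ(Z)=\langle r,Q\rangle_a$. The moment bounds give
$$\delta_n:=\|\hat M-M\|+\|\hat b-\Phi^*r\|+\|\hat c-\Phi^*Q\|=O_P(m^{-1/2}).$$

Step 2: expansion. Let $\Pi=I-\hat M\hat M^+$, $\beta=\hat b-\hat M\eta$ and $\gamma=\hat c-\hat M\theta$. Substituting into (4.1) gives the identity
$$\hat\psi_a=\frac1m\sum_i\xi_{i,a}(\eta,\theta)-\langle\Pi\eta,\hat M\Pi\theta\rangle-\langle\Pi\eta,\gamma\rangle-\langle\beta,\Pi\theta\rangle+\langle\beta,\hat M^+\gamma\rangle.\tag{A.1}$$
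Whp $\delta_n\le\alpha$. Then $\hat M\succeq-\alpha I$ and $M\preceq\hat M+\alpha I$, so
$$\|\hat M\Pi\|\le\alpha,\qquad\|\Phi\Pi\|^2\le2\alpha,\qquad\|\Phi(\hat M^+)^{1/2}\|^2\le2.\tag{A.2}$$

Put $r'=r-\Phi\eta$ and $Q'=Q-\Phi\theta$. We have $\beta=\Phi^*r'+O_P(\delta_n)$ and $\gamma=\Phi^*Q'+O_P(\delta_n)$. The average in (A.1) equals $\langle r,Q\rangle_a-\langle r',Q'\rangle_a+O_P(\delta_n)$. Since $\delta_n/\sqrt\alpha\to0$ in probability,
$$\hat\psi_a-EQ(Z)=-\langle r',(I-\Phi\hat M^+\Phi^*)Q'\rangle_a-\langle\Pi\eta,\hat M\Pi\theta\rangle-\langle\Phi\Pi\eta,Q'\rangle_a-\langle r',\Phi\Pi\theta\rangle_a+o_P(1).$$
By (A.2), $\|I-\Phi\hat M^+\Phi^*\|\le1$. Bounding the other terms by (A.2) and using $g_a\le1$ proves the lemma. ∎

### A.2 Construction of the visible $\sigma$-algebra

The set $\mathcal C=\{Kh:|h|\le1\}$ is compact in $L^2(\mu)$, being the image of a weakly compact set under a compact operator. We claim that
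$$\sup_{x\in[-1,1]^{R_t}}\operatorname{dist}(\Lambda_x,\mathcal C)\to0\quad\text{in probability}.\tag{A.3}$$
Take a kernel $\kappa'$ that is constant on products of cells of a finite partition, with $\|\kappa-\kappa'\|_{L^2(\mu\otimes\mu)}\le\zeta$. Its profiles $\Lambda'_x$ satisfy
$$\sup_x\|\Lambda_x-\Lambda_x'\|\le\frac1n\sum_{j\le n}\|(\kappa-\kappa')(\cdot,Z_j)\|.\tag{A.4}$$
The right side has mean at most $\zeta$, and is at most $2\zeta$ whp. Extend $x$ by zeros, and let $h$ equal on each cell the average of $x_j$ over the units in that cell. Then $\Lambda_x'=K'h+o_P(1)$ uniformly in $x$, and $\|K'h-Kh\|\le\zeta$. This proves (A.3).

Fix a countable base of open balls $O$ in $L^2(\mu)$. For rational $t<1$ and $\zeta>0$, let
$$a_n(O,t,\zeta)=\sup P(\Lambda_x\in O),$$
where the supremum is over random $x\in[-1,1]^{R_t}$ with $I(x;Z_{R_t}\mid D_t)\le\zeta n$.

This quantity increases with $t$. Indeed, take $x$ conditionally independent of everything else given $(Z_{R_t},D_t)$, and extend it by zeros. For $t'>t$,
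$$I(x;Z_{R_{t'}}\mid D_{t'})\le I(x;Z_{R_{t'}},D_{t'}\mid D_t)=I(x;Z_{R_t}\mid D_t).$$

Given any subsequence, pass to a further one along which all the $a_n(O,t,\zeta)$ converge. Limits in Sections A.2 and A.3 are taken along it. Put $a(O,t)=\inf_\zeta\lim_na_n(O,t,\zeta)$.

Call $v$ *attainable* if every basic ball $O\ni v$ has $a(O,t)>0$ for some $t$. Let $\mathcal A$ be the set of attainable functions. It contains $0$, and its members are bounded by $\bar\kappa$. Define
$$\mathcal S=\sigma(\mathcal A),$$
completed by null sets. Call a sequence of random $x\in[-1,1]^{R_t}$, with $t<1$ fixed, *admissible* if $I(x;Z_{R_t}\mid D_t)=o(n)$.

**Lemma A.2.** If $x$ is admissible, then $\operatorname{dist}(\Lambda_x,\mathcal A)\to0$ in probability.

*Proof.* The set $\mathcal C_\varepsilon=\{v\in\mathcal C:\operatorname{dist}(v,\mathcal A)\ge\varepsilon\}$ is compact. Each of its points lies in a basic ball with $a(O,t)=0$ for all $t$. Finitely many such balls cover the $\varepsilon'$-neighborhood of $\mathcal C_\varepsilon$, for some $\varepsilon'\in(0,\varepsilon)$. Whp $\Lambda_x$ lies in none of them and, by (A.3), is within $\varepsilon'$ of a point of $\mathcal C$. That point is outside $\mathcal C_\varepsilon$, so $\operatorname{dist}(\Lambda_x,\mathcal A)\le2\varepsilon$. ∎

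**Lemma A.3.** For every predictor, with or without a hint, $E\operatorname{dist}(\bar H,L^2(\mathcal S))\to0$.

*Proof.* Fix $\varepsilon>0$, and choose $L$ with $\sum_{k>L}\bar\kappa^k/k!\le\varepsilon$. Let $H_k(j_1,\dots,j_k)$ equal $H(D_t,W,\{j_1,\dots,j_k\})$ for distinct indices, and zero otherwise. For $|J|\le L$, the second product in $P_z(J)$ is $e^{-\Lambda_{\mathbf 1}(z)}+O(1/n)$. So, uniformly in $z$, $\bar H(z)$ is within $\varepsilon+O(1/n)$ of
$$e^{-\Lambda_{\mathbf 1}(z)}\sum_{k=0}^L\frac1{k!\,n^k}\sum_{j_1,\dots,j_k}H_k(j_1,\dots,j_k)\prod_{l=1}^k\kappa(z,Z_{j_l}).\tag{A.5}$$

For $k\ge1$ we decompose $H_k$ as in [FK99]. Normalize the inner product of arrays by $n^{-k}$, so that $H_k$ has norm at most one. Start with remainder $H_k$. While the remainder has inner product above $\varepsilon$ with some product $x^1\otimes\dots\otimes x^k$ of sign vectors, subtract $\varepsilon\,x^1\otimes\dots\otimes x^k$. Each step lowers the squared norm by at least $\varepsilon^2$, so there are at most $\varepsilon^{-2}$ steps.

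By multilinearity, the final remainder has inner product at most $\varepsilon$ in absolute value with every product of vectors in $[-1,1]^{R_t}$. The remainders therefore contribute at most $\varepsilon e^{\bar\kappa}$ to (A.5). Each subtracted term contributes
$$\frac{\varepsilon}{k!}\,e^{-\Lambda_{\mathbf 1}}\prod_{l=1}^k\Lambda_{x^l}.$$
The sign vectors are functions of $(D_t,W)$, so they are admissible, and so is $\mathbf 1$. Their number is bounded. By Lemma A.2 we can replace each of their profiles by a member of $\mathcal A$, at total cost $o_P(1)$ in $L^2(\mu)$. The result is $\mathcal S$-measurable. Since $\varepsilon$ is arbitrary and $|\bar H|\le1$, the lemma follows. ∎

### A.3 The universal embedding finds every attainable profile

An attainable profile may be reached only with small probability, by a method that knows the model and receives a hint. The next lemma removes all three qualifications.

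**Lemma A.4.** Let $v\in\mathcal A$ and $0<\varepsilon<1/4$. There are $k$ and $B$ such that, whp, one of the $k$ coordinates $y$ built from $(k,B)$ has $\|\Lambda_y-v\|\le6\varepsilon$.

*Proof.* By attainability there are $t_0<1$ and $c>0$ with the following property. For every rational $t\in[t_0,1)$, every $\zeta>0$ and all large $n$, some $x\in[-1,1]^{R_t}$ has
$$I(x;Z_{R_t}\mid D_t)\le\zeta n,\qquad P(\|\Lambda_x-v\|\le\varepsilon)\ge c.\tag{A.6}$$
We choose $k$ large in terms of $(\mu,\kappa,\varepsilon,t_0,c)$, then $\zeta$ small in terms of $(k,\varepsilon,c)$, and then $B$. Put $t=1-2/k$, $R=R_t$, $D=D_t$ and $\delta=k^{-7}$.

Step 1: a nearby block model. Let $\chi$ be a finite partition of the latent space, and let $\sigma^0_j$ be the cell of $Z_j$. Let $B=(\mu',\kappa',g')$ be a rational block model on the cells. Use convexity of the Kullback–Leibler divergence, and bound each Bernoulli divergence by its $\chi^2$ divergence. For large $n$, the divergence of the true law of $(\sigma^0,D)$ from its law under $B$ is then at most
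$$n\Big[\operatorname{KL}(\mu_\chi\|\mu')+\int\frac{(g-g')^2}{g'(1-g')}\,d\mu+\iint\frac{(\kappa-\kappa')^2}{\kappa'}\,d\mu\,d\mu\Big],$$
where $\mu_\chi$ lists the cell masses. Take $\mu'$ close to $\mu_\chi$ and $g'$ close to the cell averages of $g$. Take $\kappa'$ close to the cell averages of $\kappa$ plus a small positive constant. Cell averages converge in $L^2$ along a generating sequence of partitions. By fixing the constant first and then refining $\chi$, we can make the bracket at most $\zeta$, and also $\|\kappa-\kappa'\|\le\zeta$.

Let $\pi$ be the true conditional law of $\sigma^0$ given $(D,x)$. The chain rule and (A.6) give
$$E\operatorname{KL}(\pi\|\pi_B)=I(x;\sigma^0\mid D)+E\operatorname{KL}\big(P(\sigma^0\in\cdot\mid D)\,\|\,\pi_B\big)\le2\zeta n.\tag{A.7}$$

Step 2: a few posterior draws reproduce the profile of $x$. Given everything so far, draw $\sigma^1,\dots,\sigma^k$ independently from $\pi$. Then $\sigma^0,\dots,\sigma^k$ are i.i.d. given $(D,x)$.

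Let $x^l$ average $x$ over the classes of units that share the value of $(\sigma^1_j,\dots,\sigma^l_j)$. Define $\tilde x^l$ in the same way with $\sigma^0_j$ added. Write $|y|^2=n^{-1}\sum_jy_j^2$. Orthogonality and exchangeability give
$$\sum_{l=0}^{k-1}E|\tilde x^l-x^l|^2=\sum_{l=0}^{k-1}\big(E|x^{l+1}|^2-E|x^l|^2\big)\le1.$$
Choose $l$ whose term is at most $1/k$.

The vectors $x$ and $\tilde x^l$ have the same sum over each class of $\sigma^0$, and hence the same profile under $\kappa'$. Apply (A.4) and the bound $\|\Lambda_y\|\le\bar\kappa|y|$, and round $x^l$ to the grid. This gives
$$E\min_{y\in\mathcal G(\boldsymbol\sigma)}\|\Lambda_y-\Lambda_x\|\le2\zeta+2\bar\kappa k^{-1/2}\le c\varepsilon/2.$$
Define $\ell(\boldsymbol\sigma)=\min_{y\in\mathcal G(\boldsymbol\sigma)}\|\Lambda_y-v\|$, which also depends on $Z_R$. Markov's inequality and (A.6) give $E\,\pi^{\otimes k}(\ell\le2\varepsilon)\ge c/2$.

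Step 3: change of measure. With probability at least $c/4$, we have $\pi^{\otimes k}(\ell\le2\varepsilon)\ge c/4$. By (A.7), with probability at least $1-c/8$, we have $\operatorname{KL}(\pi\|\pi_B)\le16\zeta n/c$. For any two laws and any event, $P(A)\log(1/P'(A))\le\operatorname{KL}(P\|P')+\log2$. So, with probability at least $c/8$,
$$\pi_B^{\otimes k}(\ell\le2\varepsilon)\ge\exp\Big\{-\frac4c\Big(\frac{16k\zeta n}c+\log2\Big)\Big\}\ge e^{-\delta\varepsilon n},$$
provided $\zeta$ is small and $n$ is large. On this event the quantity
$$\Psi(Z_R,D)=-\frac1n\log\sum_{\boldsymbol\sigma}\pi_B^{\otimes k}(\boldsymbol\sigma)\,e^{-\delta n\ell(\boldsymbol\sigma)}$$
is at most $3\delta\varepsilon$. Note that $\Psi$ does not involve $x$.

Step 4: concentration. All parameters of $B$ are positive. So changing one link or one treatment changes every value of $\pi_B$ by a bounded factor, and changes $\Psi$ by $O(1/n)$. Changing one $Z_j$ with $D$ fixed changes $\ell$ by at most $\bar\kappa/n$, and again changes $\Psi$ by $O(1/n)$.

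Generate the links as $1\{V_{ij}\le\kappa(Z_i,Z_j)/n\}$ with independent uniform $V_{ij}$. Resampling one $V_{ij}$ changes a link with probability at most $2\bar\kappa/n$. Resampling $(Z_j,T_j)$ changes at most $\#\{i:V_{ij}\le\bar\kappa/n\}$ links, and this count has bounded second moment. The Efron–Stein inequality gives
$$\operatorname{Var}\Psi=O(n^2\cdot n^{-1}\cdot n^{-2})+O(n\cdot n^{-2})=O(1/n).$$
With Step 3, this shows that $\Psi\le4\delta\varepsilon$ whp. In that case
$$\pi_B^{\otimes k}(\ell\le5\varepsilon)\ge e^{-4\delta\varepsilon n}-e^{-5\delta\varepsilon n}.$$
We draw at least $e^{\delta n}$ tuples, and $4\varepsilon<1$. So whp some candidate has a profile within $5\varepsilon$ of $v$.

Step 5: selection. Condition on the units in $R$ and on the list, which has $O(e^{\delta n})$ members. For each pair of candidates, $\hat\Delta(y,y')$ averages $n/k+O(1)$ i.i.d. terms bounded by $4k^2$ in absolute value. Their mean is $\|\Lambda_y-\Lambda_{y'}\|^2$, up to $O(1/n)+4E[d_i^2;d_i>k]$.

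By Hoeffding's inequality, a deviation above $10/k$ has probability at most $2e^{-3\delta n}$ for large $n$. A union bound shows that, whp,
$$\big|\hat\Delta(y,y')-\|\Lambda_y-\Lambda_{y'}\|^2\big|\le C/k\quad\text{for all candidates }y,y',$$
where $C$ depends only on $\bar\kappa$.

Suppose some candidate's profile is farther than $\varepsilon$ from all $k$ selected profiles. By the selection rule, the selected profiles then have pairwise squared distances at least $\varepsilon^2-2C/k\ge\varepsilon^2/4$. By (A.3), whp this yields $k$ points of $\mathcal C$ at pairwise distance at least $\varepsilon/4$. That is impossible for large $k$, since $\mathcal C$ is compact. Hence some selected profile is within $6\varepsilon$ of $v$. ∎

**Lemma A.5.** For $u\in L^2(\mathcal S)$ and $\varepsilon>0$, there are a fixed finite set of words and a constant $C$ with the following property. For the universal embedding, whp some $\mathcal F$-measurable $\theta$ supported on those words has $\|\theta\|\le C$ and $\|u-\Phi\theta\|\le\varepsilon$.

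*Proof.* The members of $\mathcal A$ are bounded and generate $\mathcal S$, so polynomials in them are dense in $L^2(\mathcal S)$. Fix a polynomial in $v_1,\dots,v_r\in\mathcal A$ within $\varepsilon/2$ of $u$. It is Lipschitz on $[-\bar\kappa,\bar\kappa]^r$. Replace each $v_l$ by the nearest profile among the finitely many coordinates given by Lemma A.4, with a small enough tolerance. Only finitely many coefficient vectors $\theta$ can result. ∎

### A.4 Proofs of Theorems 5.1 and 5.2

*Proof of Theorem 5.1.* Use the subsequence and the $\mathcal S$ of Section A.2. Part 1 follows from Lemma A.3.

For part 2, apply Lemma A.5 to $u=E[f\mid\mathcal S]$. For a small tolerance, whp $\langle\Phi\theta,f\rangle\ge\|u\|^2/2$. So for some $c>0$, whp a word $w$ from a fixed finite set has $|\langle\Lambda^w,f\rangle|\ge c$. These words use finitely many coordinates, all computed from $D_t$ and the seed for one fixed $t<1$.

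Let the seed also choose $w$ uniformly from this set, and predict
$$h_i=L^{-|w|}N_i(w)\,1\{d_i\le L\}.$$
For a large constant $L$ and large $n$, the function $L^{|w|}\bar H$ is uniformly within $c/(2\|f\|)$ of $\Lambda^w$. Hence $\liminf E|\langle\bar H,f\rangle|>0$. ∎

We record the consequence
$$\operatorname{hid}(u)=\sup_{\mathcal S\text{ visible}}\|u-E[u\mid\mathcal S]\|.\tag{A.8}$$
For "$\ge$", the function $u-E[u\mid\mathcal S]$ is unpredictable along a subsequence, so it is not weakly predictable. For "$\le$", suppose $f$ is not weakly predictable. The quantity $\sup_HE|\langle\bar H,f\rangle|$ increases with $t$ and has lower limit zero for each $t$. A diagonal argument gives a subsequence along which $f$ is unpredictable. Theorem 5.1 then gives a visible $\mathcal S$ with $E[f\mid\mathcal S]=0$, so $\langle u,f\rangle=\langle u-E[u\mid\mathcal S],f\rangle$.

The two properties in Theorem 5.1 determine $\mathcal S$ and persist along further subsequences. So every visible $\sigma$-algebra arises from the construction of Section A.2.

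*Proof of Theorem 5.2.* It suffices to prove the bound along each subsequence of the kind constructed in Section A.2. By Lemma A.5, choose bounded $\eta,\theta$ such that $\Phi\eta$ and $\Phi\theta$ are whp within $\varepsilon$ of $1/E[g_a\mid\mathcal S]$ and $E[Q_a\mid\mathcal S]$. The coordinates they use are eventually among the first $\lceil\log n\rceil$. By (A.8), whp
$$\|1/g_a-\Phi\eta\|\le\varepsilon_0^{-2}\operatorname{hid}(g)+\varepsilon,\qquad\|Q_a-\Phi\theta\|\le\operatorname{hid}(Q_a)+\varepsilon.$$
Apply Lemma A.1, noting that $\alpha\to0$, and then let $\varepsilon\to0$. ∎

### A.5 Proofs of Theorem 5.3 and Corollary 5.4

*Statement 1 implies statements 2 and 3.* Fix $\varepsilon>0$. Let $A_{n,p}$ be the event that there are $\eta_0,\eta_1$ of norm at most $p$, using the first $p$ universal coordinates, with $\|1/g_a-\Phi\eta_a\|\le\varepsilon$. These events increase with $p$.

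Some $p$ has $\liminf_nP(A_{n,p})\ge1-\varepsilon$. Otherwise we could choose $n_1<n_2<\cdots$ with $P(A_{n_p,p})<1-\varepsilon$. Along a further subsequence, $g$ is $\mathcal S$-measurable by (A.8), and Lemma A.5 gives a contradiction.

Use these $p$ coordinates, trained on $R_{t_1}$ with $t_1=1-1/(p+2)$. Evaluate (4.1) on $R_t\setminus R_{t_1}$, where $t=(1+t_1)/2$, with the constant threshold $\alpha=\varepsilon^2/(2p^2)$. The estimator is linear in the outcomes, with weights $\pm\langle\hat M_{T_i}^+\hat b,\phi_i\rangle$. Their mean square is at most $\alpha^{-2}\|\hat b\|^2m^{-1}\sum_i\|\phi_i\|^2$, which is whp below a constant. Output zero when it is not. The resulting estimator is stable.

Split $Y_i$ into $Q_{T_i}(Z_i)$ and noise. By Lemma A.1 with $\theta=0$, the first part gives error at most $4\varepsilon+o_P(1)$ on $A_{n,p}$, uniformly over $|Q_a|\le1$. Under $\mathcal M(v)$, the noise contributes a term with mean zero and variance $O(v/n)$. This is negligible for fixed $v$, and is as small as we like for $v=cn$ with $c$ small. Rescaling $\varepsilon$ gives both statements.

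*If statement 1 fails, so do statements 2 and 3.* By (A.8), some visible $\mathcal S$ has $f:=g-\bar g\ne0$, where $\bar g=E[g\mid\mathcal S]$. We work along its subsequence. Put $u=\varepsilon_0f/g$, so that $|u|\le1$. Since $E[g/\bar g]=1$,
$$-Eu(Z)=\varepsilon_0E\Big[\frac{\bar g}g+\frac g{\bar g}-2\Big]=\varepsilon_0E\frac{f^2}{g\bar g}>0.$$
Fix $t<1$. For $i\in R_t$, let $U_i=T_iu(Z_i)$, and let the $e_i$ be independent standard normal. The model $Y=sU+\tau e$ has effect $s\,Eu(Z)$.

**Lemma A.6.** Let $Y=s_nU+\tau_ne$, with $s_n\in[0,1]$ and $\tau_n\to\infty$. Let $\omega$ be a function of $D_t$, $Y$ and a seed, with $\sum_i\omega_i^2\le C^2n$. Then $E|n^{-1}\sum_i\omega_iU_i|\to0$.

*Proof.* Truncating the weights at $L$ changes the average by at most $C^2/L$. So, after rescaling, we may assume $|\omega_i|\le1$. Expanding the second moment, it suffices to show that $E[\omega_i\omega_{i'}U_iU_{i'}]\to0$ along any sequence of pairs $i\ne i'$.

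Replace $Y_i,Y_{i'}$ by pure noise, and delete the link $ii'$ if it is present. This changes the expectation by $O(1/\tau_n+1/n)$. Let $R'=R_t\setminus\{i,i'\}$. Let $H(J,J')$ be the value of $\omega_i\omega_{i'}$, averaged over the two noise variables, when $T_i=T_{i'}=1$ and the two units have neighbor sets $J,J'\subset R'$. It depends only on $J$, $J'$, the data on $R'$ and the seed. Since $gu=\varepsilon_0f$, the expectation becomes
$$\varepsilon_0^2\,E\big[H(\mathcal N_i,\mathcal N_{i'})f(Z_i)f(Z_{i'})\big]=\varepsilon_0^2\,E\big[f(Z_{i'})\,\langle\bar H(\cdot,\mathcal N_{i'}),f\rangle\big].$$

Let $J^\circ$ include each unit of $R'$ independently with probability $\bar\kappa/n$. For $n\ge2\bar\kappa$, every $P_z$ has density at most $(1-\bar\kappa/n)^{-n}\le e^{2\bar\kappa}$ with respect to the law of $J^\circ$. So the last display is at most $e^{2\bar\kappa}E|\langle\bar H(\cdot,J^\circ),f\rangle|$ in absolute value.

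Now $H(\cdot,J^\circ)$ is a predictor on $R_t$ that ignores $i$ and $i'$. Its hint consists of $Y_{R'}$, $J^\circ$ and the seed, and carries information at most $n/(2\tau_n^2)=o(n)$. Since $E[f\mid\mathcal S]=0$, Theorem 5.1 completes the proof. ∎

Let $F(D_t,Y)$ be a stable estimator. It is differentiable in $Y$ almost everywhere, and $\omega=n\nabla F$ satisfies $\sum_i\omega_i^2\le C^2n$. Since $e$ has a density, Fubini's theorem gives, almost surely,
$$F(D_t,U+\tau e)-F(D_t,\tau e)=\int_0^1\langle\nabla F(D_t,sU+\tau e),U\rangle\,ds.$$
It follows that
$$\lim_{\tau\to\infty}\limsup_nE|F(D_t,U+\tau e)-F(D_t,\tau e)|=0,$$
since otherwise a diagonal choice of $\tau_n$ and $s_n$ would contradict Lemma A.6. The two models lie in $\mathcal M(\tau^2)$ and have effects $Eu(Z)$ and $0$. Taking $\tau$ large shows that statement 2 fails for $\varepsilon<|Eu(Z)|/3$.

For statement 3, take $\tau^2=cn$ with any fixed $c>0$. Let $U'$ be an independent copy of $U$ given $D_t$. The $\chi^2$ divergence of the law of $(D_t,U+\tau e)$ from that of $(D_t,\tau e)$ equals
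$$E\exp\{\langle U,U'\rangle/(cn)\}-1.$$
The exponent is bounded by $1/c$. By Lemma A.6 with $\omega=U'$, it tends to zero in probability. So the total variation distance between the two laws tends to zero, and statement 3 fails for the same $\varepsilon$.

Finally, divide the outcomes by $\tau$. With unit noise, $s=0$ and $s=(cn)^{-1/2}$ are asymptotically indistinguishable for every $c>0$. Their effects differ by $|Eu(Z)|(cn)^{-1/2}$, which rules out uniform root-$n$ consistency. ∎

*Proof of Corollary 5.4.* A predictor at a smaller $d$ can be simulated at a larger one by deleting links at random. So (P) holds for all $d>d^*$, and Theorems 5.2 and 5.3 apply.

For $d<d^*$, choose $d'\in(d,d^*)$, and put $t=d/d'$ and $N=\lfloor tn\rfloor$. Under $d'\kappa_0$, links in $R_t$ have probability $d\kappa_0/(tn)$. In a full sample of size $N$ under $d\kappa_0$, they have probability $d\kappa_0/N$. The ratio is $1+O(1/n)$, so the squared Hellinger distance between the two data sets is $O(1/n)$ for every outcome model. Statement 2 or 3 for the full sample at $d$ would thus give the same statement for $R_t$ at $d'$. This contradicts Theorem 5.3. ∎

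### A.6 Proof of Theorem 5.5

Apply (A.1) with $\eta=\eta_a$ and $\theta=\theta_a$. Now $r'=Q'=0$, so $\beta$ and $\gamma$ are $O_P(m^{-1/2})$. The last four terms of (A.1) are at most
$$\alpha\|\Pi\eta\|\|\Pi\theta\|+O_P(m^{-1/2})(\|\Pi\eta\|+\|\Pi\theta\|)+O_P(1/(m\alpha))$$
in total absolute value. Given $\mathcal F$, the variables $\xi_i=\xi_{i,1}(\eta_1,\theta_1)-\xi_{i,0}(\eta_0,\theta_0)$ are i.i.d., with mean $\psi+O_P(1/n)$ and variance $O_P(1)$. This proves the rate.

For a unit vector $x$ in the range of $\Pi$, Jensen's inequality and (A.2) give $\|M^\nu x\|^2\le\langle x,Mx\rangle^{2\nu}\le(2\alpha)^{2\nu}$. Under the further assumptions, $\|\Pi\eta\|$ and $\|\Pi\theta\|$ are therefore $O_P(\alpha^\nu)$, and the remainder is $o_P(m^{-1/2})$.

The conditional fourth moment of $\xi_i$ is $O_P(1)$. If $\operatorname{Var}(Y\mid T,Z)\ge c$, its conditional variance is at least
$$c\,E[T_i\langle\eta_1,\phi_i\rangle^2\mid\mathcal F]\ge c\,E[T_i\langle\eta_1,\phi_i\rangle\mid\mathcal F]^2=c+o_P(1).$$
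The Berry–Esseen theorem, applied conditionally, gives normality with this variance. Finally, $\hat\eta-\eta=\hat M^+\beta-\Pi\eta=o_P(1)$, and likewise $\hat\theta-\theta=o_P(1)$. With the moment bounds of Lemma A.1, this shows that $\hat\sigma^2$ differs from the conditional variance by $o_P(1)$. ∎

### A.7 Proofs for Section 6

*Proof of Proposition 6.1.* Take $t=1/2$. For $k\ge0$, let $X^k_j$ count the self-avoiding paths of length $k$ in $R_t$ that start at $j$ and end at a treated unit. The mean of $\Lambda_{X^k}$ tends to $v_k=2^{-k-1}K^{k+1}g$.

Vertex-disjoint paths are independent. The expected number of intersecting pairs of paths is $O(n)$, because their union is connected. Hence $\Lambda_{X^k}\to v_k$ in probability in $L^2(\mu)$. The same count shows that $n^{-1}\sum_jX_j^k$ is whp bounded by a constant, and that $E(X_j^k)^2=O(1)$.

Use the coordinates $\lambda^{k,L}=\min(X^k,L)/L$, for integers $L\ge1$. Then
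$$\limsup_nE\|L\Lambda_{\lambda^{k,L}}-v_k\|\le C_k/L,$$
and whp $L\Lambda_{\lambda^{k,L}}$ is bounded by a constant that does not depend on $L$. By Lemma A.2, each $v_k$ is measurable for every visible $\mathcal S$. Since $g$ is orthogonal to the null space of $K$, the spectral theorem puts $g$ in the closed span of the $v_k$. Now (A.8) gives (P).

Each $1/g_a$ is then an $L^2$ limit of polynomials in the $v_k$. Substitute $L\Lambda_{\lambda^{k,L}}$ for $v_k$, with $L$ large. For any $\varepsilon>0$, this gives a fixed $\eta$ with $\limsup_nP(\|1/g_a-\Phi\eta\|>\varepsilon)\le\varepsilon$. Lemma A.1 with $\theta=0$ proves consistency, provided every coordinate is eventually used.

Enumerate the coordinates so that the $p$th has $k\le p$, and use the first $p=\lceil\log\log n\rceil$. The expected number of paths to be listed is $n^{1+o(1)}$. Whp the maximum degree is $O(\log n/\log\log n)$, so only $n^{o(1)}$ words have nonzero entries. The $N_i(w)$ are multiples of the coefficients of the polynomial $\prod_{j\in\mathcal N_i}(1+\sum_r\lambda^r_js_r)$ in $s_1,\dots,s_p$. This gives the running time. ∎

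*Proof of Proposition 6.2.* Rescale so that $\kappa_0\le1$, and take $d\ge1$. Fix a visible $\mathcal S$ and work along its subsequence. If $E[f\mid\mathcal S]=0$ and $x$ is admissible, Lemma A.2 gives
$$\frac1n\sum_jx_j\,Kf(Z_j)=\langle\Lambda_x,f\rangle\to0\quad\text{in }L^1.\tag{A.9}$$
The predictions of any predictor on $R_{t'}\setminus R_t$, with $t<t'<1$, form an admissible vector. So $Kf$ is unpredictable, and $E[Kf\mid\mathcal S]=0$. Since $K$ is self-adjoint, it commutes with $E[\cdot\mid\mathcal S]$.

Suppose an eigenfunction of $\kappa_0$ with eigenvalue $\vartheta\ne0$ is not $\mathcal S$-measurable. Subtracting its conditional expectation and normalizing, we get an eigenfunction $f$ with the same eigenvalue, $\|f\|=1$ and $E[f\mid\mathcal S]=0$. On $R=R_{1/2}$, put $y_j=\vartheta f(Z_j)$, which lies in $[-1,1]$.

Let $A$ be the adjacency matrix on $R$. As in [GV16], Bernstein's inequality and a union bound over pairs of sign vectors show that, whp,
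$$\sup_{x\in[-1,1]^R}\Big|\frac1nx^\top Ax-\frac1{n^2}\sum_{i,j\in R}\kappa(Z_i,Z_j)x_ix_j\Big|\le C\sqrt d,$$
with $C$ an absolute constant. Draw $Z'$ from the conditional law of $Z_R$ given $D_{1/2}$. Then $(Z',A)$ has the law of $(Z_R,A)$, so the same bound holds with $Z'$ in place of $Z$.

Evaluate both bounds at $x=y$. With $Z$, the normalized double sum tends to $d\vartheta^3/4$. With $Z'$, it tends to zero, by exchangeability and (A.9) applied to the admissible vector $x_j=\kappa_0(Z_1',Z_j')$. Hence $d|\vartheta|^3/4\le2C\sqrt d$.

So every eigenfunction with $|\vartheta|^3>8C/\sqrt d$ is measurable for every visible $\mathcal S$. The row $\kappa_0(z,\cdot)$ is almost everywhere determined by the values at $z$ of the eigenfunctions with nonzero eigenvalue. Martingale convergence and (A.8) give $\operatorname{hid}(g)\to0$. If the rank is finite, all these eigenfunctions are covered once $d$ exceeds a constant, and then $\operatorname{hid}(g)=0$. ∎
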